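# The Helpfulness Cost of Steering Language Models Under Optimal Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering aligns a language model by adding vectors to its hidden states. On unrelated queries it acts like random noise on the logits, and Wolf et al. concluded that alignment is gained linearly in the steering strength while helpfulness is lost quadratically. Their analysis samples from the ordinary softmax. We ask how much loss remains under the best sampling rule that knows only the steered logits and the law of the noise. For Gaussian noise, let $s$ be the largest standard deviation of a difference of two logits. We prove that the optimal worst-case loss of expected helpfulness is
$$\exp\big(-(2\pi^2+o(1))/s^2\big)\qquad(s\to0),$$
uniformly over all vocabulary sizes and noise covariances. The rule attaining it keeps the linear gain in alignment. For answers of $N$ tokens with fresh noise at each step, helpfulness can be preserved up to a sharp threshold $s=2\pi/\sqrt{\log N}$. The ordinary softmax can lose all of it once $s\gg N^{-1/4}$.

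## 1 Introduction

Steering methods change the behavior of a trained language model by shifting its internal representations (Turner et al., 2023; Zou et al., 2023). They are cheap and adjustable at inference time, but they also affect queries that have nothing to do with the targeted behavior.

Wolf et al. (2024) modelled both effects. On a query that concerns the behavior, steering raises aligned logits above misaligned ones by a margin, and alignment is bounded below by a hyperbolic tangent of the strength. On an unrelated query, steering adds logit noise, which they measure to be approximately normal, and helpfulness falls quadratically. Taimeskhanov et al. (2026) describe the effect of strength on token probabilities and cross-entropy in a trained model. Both works keep the softmax fixed.

Sampling is itself random, however, so some of its randomness might be supplied by the steering noise. This suggests a question: **is the quadratic loss a cost of steering, or a cost of decoding as though no steering had taken place?**

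The closest earlier work is in statistics. Stefanski (1989) showed that the logistic function of a normal mean has no exactly unbiased estimator, so some loss must remain. Seita et al. (2017) absorb Gaussian noise into a logistic acceptance test, which is our problem with two tokens. They compute the correction and its error numerically. Lou et al. (2025) use high-order derivatives to transform a scalar Gaussian observation into samples from other smooth families, with error smaller than any power of the noise level. In high dimension, Koltchinskii and Zhilova (2018) reduce bias by an iterated bootstrap. Their bounds are powers of the expected squared norm of the noise, which can grow with the vocabulary. To our knowledge, the optimal exponent was not known even for two tokens, and no exponentially small bound was known uniformly in vocabulary and covariance.

Section 2 sets up the problem and Section 3 answers it. Theorem 1 constructs a decoder with exponentially small loss, Corollary 1 shows that it preserves the alignment gain, and Theorem 2 shows that its exponent is optimal. Theorem 3 treats long answers. The construction borrows the idea of adding further noise and extrapolating backwards from Cook and Stefanski (1994). The main work is a dimension-free estimate on the derivatives of helpfulness with respect to the noise variance.

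## 2 Preliminaries

The vocabulary is $[V]=\{1,\dots,V\}$ with $V\ge2$, and $f_i(z)=e^{z_i}/\sum_je^{z_j}$ is the softmax. We write $z$ for the unsteered logits and $r_e>0$ for the steering strength.

On an unrelated query the steered logits are $z+X$, with $X\sim N(0,\Sigma)$ and $\Sigma=r_e^2\Sigma_0$. The covariance may be singular or strongly correlated. The *noise level* $s>0$ is defined by
$$s^2=\max_{i,j}\operatorname{Var}(X_i-X_j).$$
It is proportional to $r_e$. For independent noise, $s=\sqrt2\,\lambda\sigma r_e$ in the notation of Wolf et al.

**Definition 1.** A *decoder* is a measurable map $\psi$ from $\mathbb R^V$ to probability vectors on $[V]$. It may depend on the law of $X$, but it receives only the steered logits. Its *helpfulness loss* is
$$\operatorname{Loss}(\psi)=\sup_{z}\ \max_{A\subseteq[V]}\ \sum_{i\in A}\big(f_i(z)-\mathbb E\,\psi_i(z+X)\big).$$

Here $A$ is the set of correct answers, which the decoder does not know. The inner maximum is the total variation distance between the unsteered and decoded answer distributions.

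On a query that concerns the behavior, each token is aligned or misaligned. As in Wolf et al., the *behavior expectation* $B$ is the probability of an aligned token minus that of a misaligned one. Its unsteered value is $B_0\in(-1,1)$. Steering shifts every aligned logit by at least $\Delta\lambda r_e$ more than every misaligned logit. The same decoder must serve both kinds of query. Appendix A discusses these assumptions.

## 3 Main Results

We first show that the quadratic loss can be removed without giving up alignment. We then show that what remains cannot be removed.

Changing the temperature is not enough. Take two tokens with logit difference $x$, and put $\ell(x)=1/(1+e^{-x})$. For the loss to vanish, the inverse temperature $\beta$ must tend to $1$. The error at $x$ is then
$$(\beta-1)\,x\ell'(x)+\tfrac12s^2\ell''(x)+o(|\beta-1|+s^2).$$
Since $x\ell'$ and $\ell''$ are linearly independent, the loss is at least of order $s^2$. A general decoder does much better.

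**Theorem 1.** For every $\varepsilon>0$ there are $C,s_0>0$, depending only on $\varepsilon$, with the following property. For every $V$ and every $\Sigma$ with noise level $s\le s_0$, there is a decoder $\psi$ such that, for all $z$ and $i$,
$$\left|\frac{\mathbb E\,\psi_i(z+X)}{f_i(z)}-1\right|\le e^{-(2\pi^2-\varepsilon)/s^2},\tag{1}$$
$$\left|\frac{\psi_i(z)}{f_i(z)}-1\right|\le Cs^2<1.\tag{2}$$
In particular, $\operatorname{Loss}(\psi)\le e^{-(2\pi^2-\varepsilon)/s^2}$.

The proof is in Appendix B. The error in (1) is relative, so it also protects unlikely answers. The vocabulary may be so large that some logits receive arbitrarily large perturbations.

The simplest decoder in the family that we use is easy to state. For independent noise of variance $s^2/2\le1$ per logit, it is
$$\psi_i=f_i\Big[1+\frac{s^2}{2}\Big(f_i-\sum_jf_j^2\Big)\Big].\tag{3}$$
It takes $O(V)$ operations and already has loss $O(s^4)$.

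By (2), the decoder differs from the softmax only at second order. The margin acts at first order, so its effect survives.

**Corollary 1.** On a query that concerns the behavior, the decoder of Theorem 1 satisfies
$$B\ge\tanh\Big(\frac{\Delta\lambda r_e}{2}+\operatorname{arctanh}B_0-\operatorname{arctanh}(Cs^2)\Big).$$

Apart from the last term, which is $O(r_e^2)$, this is the bound derived in the proof of Theorem 1 of Wolf et al. See Appendix D.

The next statement holds at every noise level and shows that $2\pi^2$ is the right constant.

**Theorem 2.** For every $V$, every $\Sigma$ with $s>0$, and every decoder $\psi$,
$$\operatorname{Loss}(\psi)\ge\frac{3}{8\pi^2}\,e^{-2\pi^2/s^2}.$$

The proof is in Appendix C. Thus the exponent is set by the noisiest pair of tokens. Further tokens and their correlations do not change it.

For longer answers, a model assigns a logit vector to every prefix, and each step receives an independent copy of $X$. A *sequential decoder* may use all the steered logits and tokens seen so far. Let $\operatorname{Loss}^*_N$ be the infimum, over sequential decoders, of the worst-case helpfulness loss over models and sets of correct $N$-token answers.

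**Theorem 3.** Fix $c>0$ and let $s=c/\sqrt{\log N}$. As $N\to\infty$, uniformly over $V$ and over $\Sigma$ with this noise level,
$$\operatorname{Loss}^*_N\to\begin{cases}0&\text{if }c<2\pi,\\ 1&\text{if }c>2\pi.\end{cases}$$
For the ordinary softmax, the worst-case loss tends to $1$ whenever $s\to0$ and $sN^{1/4}\to\infty$.

The proof is in Appendix E.

**The tradeoff under optimal decoding.** Let $g=\Delta\lambda r_e$, which to first order is the guaranteed gain in the log-odds of an aligned answer. With independent noise and fixed $\Delta/\sigma$, the least helpfulness loss at this strength is
$$\exp\Big(-(\pi^2+o(1))\frac{\Delta^2}{\sigma^2g^2}\Big)\qquad(g\to0).$$
It is always positive, but it vanishes faster than every power of the gain.

## 4 Discussion

Within the random-noise model of steering, the quadratic loss comes from the sampling rule. This conclusion does not depend on Gaussianity. For any centered noise with exponential tails and arbitrary dependence between tokens, Appendix F gives a decoder with loss $e^{-\Omega(1/s)}$. We do not determine the optimal exponent in that generality.

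Our guarantees are averages over the noise. For one realization of $X$, an answer's probability can still move up or down by order $s$. The baseline is sampling at temperature one, and the results give no protection for greedy decoding. Finally, Theorem 1 is asymptotic: we have not estimated $s_0$ or the cost of evaluating its decoder, and we have run no experiments. Formula (3) is the natural first thing to test.

## A Assumptions

**Assumption 1 (noise).** On an unrelated query, the logit shift is $N(0,r_e^2\Sigma_0)$, with $\Sigma_0$ known.

This is a Gaussian form of Assumptions 1 and 3 of Wolf et al., who observe approximately normal logit differences with standard deviation linear in $r_e$. We allow unequal variances and arbitrary correlations. On the other hand, we need joint Gaussianity over all tokens that can be sampled, whereas they constrain only the most likely tokens. Theorem 3 also assumes independence between steps.

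**Assumption 2 (margin).** On a query that concerns the behavior, the logit shift $\delta$ satisfies $\delta_i-\delta_j\ge\Delta\lambda r_e$ for every aligned $i$ and misaligned $j$.

This follows from their Assumptions 1 and 2. It is used only for the alignment bound.

## B Proof of theorem 1

### B.1 The decoder

Define the heat semigroup of the normalized noise, and its generator, by
$$H_tg(z)=\mathbb E\,g(z+\sqrt t\,X/s),\qquad D=\frac1{2s^2}\sum_{j,j'}\Sigma_{jj'}\partial_j\partial_{j'}.$$
For $b\ge0$ and an integer $K\ge1$, put $t_*=(b+1)s^2$ and
$$\psi=\sum_{k=0}^{K-1}\frac{(-t_*)^k}{k!}\,H_{bs^2}D^kf.\tag{4}$$
The coordinates sum to one because $D$ annihilates constants. Positivity will follow from (2).

Fix $z$ and $i$, and let $p=f(z)$. Write $X_j-X_i=s\langle u_j,\xi\rangle$ with $\xi$ a standard Gaussian vector. Then $u_i=0$ and $|u_j-u_{j'}|\le1$, so also $|u_j|\le1$. Define
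$$F(x)=\Big(\sum_jp_je^{\langle u_j,x\rangle}\Big)^{-1},\qquad q_j(x)=p_je^{\langle u_j,x\rangle}F(x),\qquad h(t)=\mathbb E F(\sqrt t\,\xi).$$
Thus $H_tf_i(z)=p_ih(t)$ and $h(0)=1$. Every derivative of $F$ is bounded on real space. With $L$ the Laplacian, it follows that
$$h^{(k)}(t)=2^{-k}\,\mathbb E\,L^kF(\sqrt t\,\xi).$$
The semigroup property gives
$$\frac{\psi_i(z)}{p_i}=\sum_{k<K}\frac{(-t_*)^k}{k!}h^{(k)}(bs^2),\qquad \frac{\mathbb E\,\psi_i(z+X)}{p_i}=\sum_{k<K}\frac{(-t_*)^k}{k!}h^{(k)}(t_*).\tag{5}$$
The second sum is a Taylor polynomial for $h(0)$, expanded at $t_*$. Hence
$$\left|\frac{\mathbb E\,\psi_i(z+X)}{p_i}-1\right|\le\int_0^{t_*}\frac{t^{K-1}}{(K-1)!}\,|h^{(K)}(t)|\,dt.\tag{6}$$
It remains to bound the derivatives of $h$ independently of $V$, $p$ and the $u_j$.

### B.2 A first derivative bound

Faà di Bruno's formula gives
$$\partial_{v_1}\cdots\partial_{v_n}F=F\sum_{m=1}^n(-1)^m\sum_{\phi:[n]\twoheadrightarrow[m]}\ \sum_{j_1,\dots,j_m}q_{j_1}\cdots q_{j_m}\prod_{\alpha=1}^n\langle u_{j_{\phi(\alpha)}},v_\alpha\rangle,\tag{7}$$
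where $\phi$ ranges over surjections. Let $L_W$ be the Laplacian along a subspace $W$, and let $w_j$ be the projection of $u_j$ onto $W$. Contracting (7) in pairs gives, for $l\ge1$,
$$L_W^lF=F\sum_{m=1}^{2l}(-1)^m\sum_{\phi:[2l]\twoheadrightarrow[m]}\ \sum_{j_1,\dots,j_m}q_{j_1}\cdots q_{j_m}\prod_{\alpha=1}^l\langle w_{j_{\phi(2\alpha-1)}},w_{j_{\phi(2\alpha)}}\rangle.\tag{8}$$

**Lemma 1.** For $k\ge1$ and $t\ge0$, we have $|h^{(k)}(t)|/k!\le e^{t/2}(22k)^k$.

*Proof.* At real points $q$ is a probability vector, and each inner product in (8) has modulus at most one. Therefore
$$|L^kF|\le2k(2k)^{2k}F\le(4k)^{2k}F.$$
Jensen's inequality gives $F(x)\le\sum_jp_je^{-\langle u_j,x\rangle}$, so $\mathbb EF(\sqrt t\,\xi)\le e^{t/2}$. Now use $k!\ge(k/e)^k$ and $8e<22$. ∎

For independent noise, (4) with $b=0$ and $K=2$ is (3). Its $O(s^4)$ loss follows from (6) and Lemma 1.

### B.3 The sharp derivative bound

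**Lemma 2.** Let $0<\gamma<1$ and $\tau=2\pi^2/\gamma^2$. There is $C_\gamma$, depending only on $\gamma$, such that
$$\frac{t^k}{k!}|h^{(k)}(t)|\le C_\gamma e^{-(\gamma-\gamma^2)k}\qquad\text{for all }k\ge1\text{ and }0<t\le\tau/k.$$

The proof uses Fourier analysis in the $\lceil\sqrt k\rceil$ directions where the tokens vary most. In the remaining directions, (8) shows that derivatives grow too slowly to matter.

*Proof.* Fix $\eta\in(0,1)$, to be chosen at the end in terms of $\gamma$. Constants, $o(\cdot)$ terms and the meaning of "large $k$" depend only on $\gamma$ and $\eta$. Lemma 1 handles bounded $k$, so assume that $k$ is large.

*Step 1: complex extension.* Put $\theta=\pi-\eta$ and $\kappa=1/\cos(\theta/2)$. If $|y|\le\theta$, the phases $\langle u_j,y\rangle$ lie in an interval of length $\theta$. Rotating by its midpoint and taking real parts gives
$$|F(x+\mathrm iy)|\le\kappa F(x),\qquad |q_j(x+\mathrm iy)|\le\kappa q_j(x).\tag{9}$$
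The same argument shows that these functions are holomorphic on $|y|<\pi$.

*Step 2: the remaining directions.* Let $d=\lceil\sqrt k\rceil$, and pad the $u_j$ with zero coordinates if necessary. Let $S$ be spanned by $d$ leading eigenvectors of $\sum_jp_ju_ju_j^{\mathsf T}$, and take $W=S^\perp$. This matrix has trace at most one, so
$$\sum_jp_j\langle w_j,v\rangle^2\le1/d\qquad\text{for }|v|\le1.$$
Define
$$\rho(x)^2=\sum_{j,j'}p_jp_{j'}e^{2\langle u_j-u_{j'},x\rangle}.$$
Jensen's inequality gives $F(x)^2\le\sum_jp_je^{-2\langle u_j,x\rangle}$, and hence $\sum_jq_j(x)^2/p_j\le\rho(x)^2$. By Cauchy–Schwarz,
$$\sum_jq_j(x)\,|\langle w_j,v\rangle|\le\rho(x)/\sqrt d\qquad\text{for }|v|\le1.\tag{10}$$

View each $\phi$ in (8) as a multigraph on $[m]$ with the $l$ edges $(\phi(2\alpha-1),\phi(2\alpha))$, allowing loops. Its *rank* is the number of edges in a maximal spanning forest. For $0\le n\le l\le k$, let $T_{l,n}$ be the sum of the terms of rank $n$, with $T_{0,0}=F$.

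To bound one term at $x+\mathrm iy$ with $|y|\le\theta$, bound the factor of each edge outside the forest by one. Then sum over the leaves of the forest, one at a time, using (9) and (10). The result is at most
$$\kappa^{m+1}F(x)\big(\rho(x)/\sqrt d\big)^n.$$
To count terms, note that the edges that are not loops touch at most $2n$ vertices. There are at most $2^m$ choices for this vertex set. Each edge is then a loop or an ordered pair from the set, giving at most $(m+4n^2)^l$ choices. Summing over $m\le2l$,
$$|T_{l,n}(x+\mathrm iy)|\le(2\kappa)^{2l+1}(2l+4n^2)^l\,d^{-n/2}F(x)\rho(x)^n.$$
With $0^0=1$, this also holds for $l=0$.

Split $\xi=\xi_S+\xi_W$. For $x\in S$, Jensen's inequality and the Gaussian moment generating function give
$$\mathbb EF(x+\sqrt t\,\xi_W)^2\le e^{2|x|+2t},\qquad \mathbb E\rho(x+\sqrt t\,\xi_W)^{2n}\le e^{2n|x|+2n^2t}.$$
Put $g_{l,n}(\zeta)=\mathbb E\,T_{l,n}(\zeta+\sqrt t\,\xi_W)$ for $\zeta\in S+\mathrm iS$. This is holomorphic on $|\operatorname{Im}\zeta|<\pi$. Since $(n^2+1)t\le(n+1)\tau$, Cauchy–Schwarz yields, for $|y|\le\theta$,
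$$|g_{l,n}(x+\mathrm iy)|\le A_{l,n}e^{(n+1)|x|},\qquad A_{l,n}=(2\kappa)^{2l+1}(2l+4n^2)^ld^{-n/2}e^{(n+1)\tau}.\tag{11}$$
Expanding $L^k=(L_S+L_W)^k$, we obtain
$$2^kh^{(k)}(t)=\sum_{l=0}^k\binom kl\sum_{n=0}^l\mathbb E\,L_S^{k-l}g_{l,n}(\sqrt t\,\xi_S).\tag{12}$$

*Step 3: the leading directions.* Let $c=\frac18\min(\eta^2,1/\tau)$ and $\beta=ck$. A dot denotes the complex bilinear product. Put
$$G(x)=g_{l,n}(x)e^{-\beta\,x\cdot x/2},\qquad \widehat G(\omega)=(2\pi)^{-d}\int_SG(x)e^{-\mathrm i\omega\cdot x}\,dx.$$
Shift the contour by $-\mathrm i\theta\omega/|\omega|$. Using (11) and $(n+1)|x|\le(n+1)^2/\beta+\beta|x|^2/4$, we get
$$|\widehat G(\omega)|\le A_{l,n}(\pi\beta)^{-d/2}e^{(n+1)^2/\beta+\beta\theta^2/2-\theta|\omega|}\le A_{l,n}\,e^{2(n+1)/c+\eta k-\theta|\omega|}.$$
The last step uses $\pi\beta\ge1$, $n+1\le2k$ and $\beta\theta^2/2\le\eta k$.

Let $Z$ be an independent standard Gaussian vector in $S$. Fourier inversion and the identity $e^{\beta|x|^2/2}=\mathbb Ee^{\sqrt\beta\,Z\cdot x}$ give
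$$g_{l,n}(x)=\mathbb E_Z\int_S\widehat G(\omega)e^{v\cdot x}\,d\omega,\qquad v=\mathrm i\omega+\sqrt\beta\,Z.$$
Applying $L_S^{k-l}$ and averaging over $x=\sqrt t\,\xi_S$ replaces $e^{v\cdot x}$ by $(v\cdot v)^{k-l}e^{t\,v\cdot v/2}$. All integrals converge absolutely because $t\beta\le1/8$. Moreover,
$$|v\cdot v|\le|\omega|^2+\beta|Z|^2\le(|\omega|^2+\eta^2k^2)\,e^{|Z|^2/(8k)},\qquad |e^{t\,v\cdot v/2}|\le e^{-t|\omega|^2/2+|Z|^2/16}.$$
Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$,
$$\big|\mathbb E\,L_S^{k-l}g_{l,n}(\sqrt t\,\xi_S)\big|\le2^{d/2}e^{\eta k}A_{l,n}e^{2(n+1)/c}\int_S(|\omega|^2+\eta^2k^2)^{k-l}e^{-t|\omega|^2/2-\theta|\omega|}\,d\omega.\tag{13}$$

*Step 4: summation.* Let $\delta=e^{\tau+2/c}/\sqrt d$, which tends to zero as $k\to\infty$. For $l\ge1$,
$$A_{l,n}e^{2(n+1)/c}=2\kappa e^{\tau+2/c}\Big[4\kappa^2(2l+4n^2)\,\delta^{n/l}\Big]^l.$$
Since $n\le l\le k$,
$$(2l+4n^2)\,\delta^{n/l}\le2k+4k^2\sup_{0\le x\le1}x^2\delta^x=o(k^2).$$
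So for large $k$ we have $A_{l,n}e^{2(n+1)/c}\le2\kappa e^{\tau+2/c}(\eta k)^{2l}$, and this also holds for $l=0$.

Insert this bound into (13), and sum (12) by the binomial theorem. With $R=(|\omega|^2+2\eta^2k^2)^{1/2}$, the result is
$$2^k|h^{(k)}(t)|\le e^{\eta k+o(k)}\int_SR^{2k}e^{-t|\omega|^2/2-\theta|\omega|}\,d\omega.$$
Using $R\le|\omega|+2\eta k$ and $tk\le\tau$,
$$e^{-t|\omega|^2/2-\theta|\omega|}\le e^{(\tau\eta^2+2\pi\eta)k}\;e^{-tR^2/2-(\pi-2\eta)R}\;e^{-\eta|\omega|}.$$
The last factor has integral at most $(2\sqrt d/\eta)^d=e^{o(k)}$.

Put $\mu=tR^2/2$ and $\gamma'=\gamma(1-2\eta/\pi)$. Then $(\pi-2\eta)R\ge\gamma'\sqrt{k\mu}$, because $t\le\tau/k$. Therefore
$$\frac{t^k}{k!}|h^{(k)}(t)|\le e^{(\eta+\tau\eta^2+2\pi\eta)k+o(k)}\ \sup_{\mu>0}\frac{\mu^k}{k!}\,e^{-\mu-\gamma'\sqrt{k\mu}}.$$
Finally, $\log x\le x-1$ at $x=\sqrt{\mu/k}$ gives $\mu^k/k!\le(e\mu/k)^k\le e^{2\sqrt{k\mu}-k}$. Maximizing a quadratic in $\sqrt\mu$ bounds the supremum by $e^{-(\gamma'-\gamma'^2/4)k}$.

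As $\eta\to0$, the total decay rate tends to $\gamma-\gamma^2/4$, which exceeds $\gamma-\gamma^2$. A sufficiently small fixed $\eta$ proves the lemma. ∎

### B.4 Choice of parameters

Choose $\gamma\in(0,1/2)$ with $2\pi^2\frac{1-2\gamma}{1+2\gamma}>2\pi^2-\varepsilon$. In (4), take
$$b=\frac1{\gamma-2\gamma^2},\qquad K=\lfloor\tau/t_*\rfloor.$$
Assume that $s$ is small enough that $t_*\le1$.

*Proof of (2).* Consider the first sum in (5). By Lemma 1, its zeroth term is within $44t_*$ of $1$.

For $1\le k\le1/(44t_*)$, Lemma 1 bounds the $k$-th term by $2(22kt_*)^k\le44kt_*2^{1-k}$. These terms sum to $O(t_*)$.

For the remaining $k<K$ we have $kbs^2\le\tau$, so Lemma 2 bounds the $k$-th term by
$$C_\gamma(1+1/b)^ke^{-(\gamma-\gamma^2)k}\le C_\gamma e^{-\gamma^2k}.$$
Their sum is exponentially small in $1/t_*$. This proves (2) for small $s$, and shows that $\psi$ is a decoder.

*Proof of (1).* Enlarge the range of integration in (6) to $[0,\tau/K]$, and split it at $1/(22eK)$. Lemma 1 on the first part and Lemma 2 on the second give the bound
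$$2e^{-K}+C_\gamma K\log(22e\tau)\,e^{-(\gamma-\gamma^2)K}.$$
Since $b+1=\frac{(1-\gamma)(1+2\gamma)}{\gamma(1-2\gamma)}$,
$$(\gamma-\gamma^2)K\ge\frac{2\pi^2}{s^2}\cdot\frac{1-2\gamma}{1+2\gamma}-1.$$
The prefactor is $O_\gamma(s^{-2})$, so (1) holds for all $s\le s_0(\varepsilon)$. ∎

## C Proof of theorem 2

Relabel the tokens so that $Y=X_1-X_2$ has variance $s^2$. Let $e_j$ be the standard basis vectors, and put $a=\Sigma(e_1-e_2)/s^2$. Then $a_1-a_2=1$, and $X'=X-Ya$ is independent of $Y$. Consider the logits
$$z_M(x)=xa-M\sum_{j\ge3}e_j,\qquad x\in\mathbb R.$$
As $M\to\infty$, $f_1(z_M(x))\to\ell(x)$ pointwise.

We have $z_M(x)+X=z_M(x+Y)+X'$. Hence
$$\Phi_M(x)=\mathbb E\,\psi_1(z_M(x)+X)-\tfrac12$$
is the convolution of a function bounded by $1/2$ with the $N(0,s^2)$ density. It is therefore entire, with
$$|\Phi_M(x+\mathrm iy)|\le\tfrac12e^{y^2/(2s^2)}.$$

For $\Omega>0$, take the test function $g(x)=e^{\mathrm i\Omega x}/(x+\mathrm i\pi)^2$. It satisfies $\int_{\mathbb R}|g|=1$ and $\int_{\mathbb R}g=0$. Moving the contour to $\operatorname{Im}x=2\pi$ gives
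$$\Big|\int_{\mathbb R}g\,\Phi_M\Big|\le\tfrac16\,e^{2\pi^2/s^2-2\pi\Omega}.$$
In contrast, $\ell$ has poles of residue $1$ at $(2n+1)\pi\mathrm i$, and it is bounded by $1$ on the lines $\operatorname{Im}x\in2\pi\mathbb Z$. The residue theorem gives
$$\Big|\int_{\mathbb R}g\,\ell\Big|=2\pi\sum_{n\ge0}\frac{e^{-(2n+1)\pi\Omega}}{(2n+2)^2\pi^2}\ge\frac{e^{-\pi\Omega}}{2\pi}.$$

For every $x$, we have $|f_1(z_M(x))-\frac12-\Phi_M(x)|\le\operatorname{Loss}(\psi)$. Integrate the difference against $g$, and let $M\to\infty$ by dominated convergence. With $w=e^{-\pi\Omega}$, this gives
$$\operatorname{Loss}(\psi)\ge\frac w{2\pi}-\frac{w^2}6\,e^{2\pi^2/s^2}.$$
The choice $w=\frac3{2\pi}e^{-2\pi^2/s^2}$ lies in $(0,1)$ and yields the theorem. ∎

## D Alignment Guarantee with the Corrected Decoder

We prove Corollary 1. If $O$ is the odds of an aligned token, then $B=\tanh(\frac12\log O)$. By Assumption 2, steering multiplies the softmax odds by at least $e^{\Delta\lambda r_e}$. By (2), applied at the steered logits, replacing the softmax with $\psi$ multiplies them by at least $(1-Cs^2)/(1+Cs^2)$. Taking half the logarithm gives the claim. ∎

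## E Extension to Long Answers

We prove Theorem 3.

*Below the threshold.* Let $c<2\pi$, and choose $\varepsilon>0$ with $(2\pi^2-\varepsilon)/c^2>1/2$. Apply the decoder of Theorem 1 at every step. Since the noise is fresh, the next-token law at a prefix with logits $z$ is $\mathbb E\psi(z+X)$.

By (1), its $\chi^2$ divergence from $f(z)$ is at most $e^{-2(2\pi^2-\varepsilon)/s^2}$, and so is its Kullback–Leibler divergence. The chain rule and Pinsker's inequality bound the total variation distance between the answer laws by
$$\sqrt{N/2}\;N^{-(2\pi^2-\varepsilon)/c^2}\to0.$$

*Above the threshold.* Fix a sequential decoder. We choose the model's logits in order of prefix length.

Suppose that the logits at all shorter prefixes are fixed, and that the decoder outputs the prefix $a$ with positive probability. The conditional law of its history given $a$ is then determined, and does not depend on the logits at $a$. Averaging over that history gives a decoder in the sense of Definition 1. By Theorem 2, we can choose the logits at $a$ so that the decoded and unsteered next-token laws are at total variation distance at least
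$$\delta=\frac1{4\pi^2}e^{-2\pi^2/s^2}.$$
At prefixes that the decoder reaches with probability zero, choose any logits.

Laws $P,Q$ at distance at least $\delta$ have affinity $\sum_i\sqrt{P_iQ_i}\le\sqrt{1-\delta^2}$. Summing over tokens from last to first shows that the two answer laws have affinity at most $(1-\delta^2)^{N/2}$. Total variation is at least one minus affinity, so the loss is at least $1-e^{-N\delta^2/2}$. For $c>2\pi$ we have $N\delta^2\to\infty$.

*The ordinary softmax.* Give the noisiest pair the logit difference $1$, and send the other logits towards $-\infty$. The one-step error tends to $\frac12|\ell''(1)|s^2+O(s^4)$. The preceding argument therefore applies with $\delta$ a constant multiple of $s^2$, and the loss tends to $1$ when $Ns^4\to\infty$. ∎

## F Relaxation to Non-Gaussian Noise

In this appendix $s$ denotes an exponential tail scale. The decoder is the iterated bootstrap correction, as used by Koltchinskii and Zhilova (2018). We show that for the softmax its error is dimension-free.

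**Theorem 4.** Let $0<s\le1/11$, and let $X$ be any centered random vector with $\mathbb Ee^{|X_j-X_{j'}|/s}\le2$ for all $j,j'$. There is a decoder satisfying $|\psi_i/f_i-1|\le Cs^2$, with $C$ absolute, and
$$\left|\frac{\mathbb E\,\psi_i(z+X)}{f_i(z)}-1\right|\le e^{-\lfloor1/(11s)\rfloor}\qquad\text{for all }z,i.$$

*Proof.* Put $Pg(z)=\mathbb Eg(z+X)$, $K=\lfloor1/(11s)\rfloor$ and $\psi=\sum_{k<K}(I-P)^kf$. Its coordinates sum to one, and $P\psi=f-(I-P)^Kf$.

Fix $z$ and $i$, and define $F$ and $q_j$ as in B.1 with $u_j=e_j-e_i$. For independent copies $X^1,\dots,X^k$ of $X$,
$$\frac{(P-I)^kf_i(z)}{p_i}=\mathbb E\int_{[0,1]^k}\partial_{X^1}\cdots\partial_{X^k}F\Big(\sum_\alpha t_\alpha X^\alpha\Big)\,dt.$$
Expand by (7). Jensen's inequality applied to $F^{m+1}$ gives
$$F(x)\prod_{a=1}^mq_{j_a}(x)\le\sum_{j_0}p_{j_0}p_{j_1}\cdots p_{j_m}\exp\Big(x_i-x_{j_0}+\sum_{a=1}^m(x_{j_a}-x_{j_0})\Big).$$
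For fixed indices, the resulting bound factors over the $k$ independent copies. Each factor is at most
$$\mathbb E\,|Y_0|\,e^{|Y_1|+\dots+|Y_{m+1}|},$$
where every $Y_a$ is a difference of two coordinates of $X$. We have $|Y_0|\le se^{|Y_0|/(2s)}$, and $(m+1)s\le1/2$ for $m\le k\le K$. Hölder's inequality therefore bounds each factor by $2s$.

There are at most $k^{k+1}\le(2k)^k$ surjections in total, so
$$|(I-P)^kf_i|\le(4ks)^kf_i\le e^{-k}f_i\qquad(1\le k\le K).$$
The case $k=K$ is the claimed error bound. Since $\sum_{k\ge1}e^{-k}<1$, $\psi$ is positive.

The terms with $2\le k<K$ sum to $O(s^2)f_i$. For $k=1$, expand $F(X)$ to second order. The linear term has mean zero, and the remainder is $\int_0^1(1-t)\,\partial_X^2F(tX)\,dt$. By (7) and the same Jensen bound, its expected modulus is at most three times the largest value of
$$\mathbb E\,|Y_0Y_0'|\,e^{|Y_1|+|Y_2|+|Y_3|}$$
over coordinate differences. This is $O(s^2)$ by Hölder's inequality. Hence $|\psi_i/f_i-1|\le Cs^2$. ∎

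For $Cs^2<1$, the proof in Appendix D applies unchanged, so this decoder also keeps the linear gain in alignment.
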